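# Learning Multi-Filter Convolutional Networks via a Convolution Rank Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning a one-hidden-layer convolutional ReLU network from Gaussian inputs. The network has $C$ filters of size $m$, each spanning $q$ strides along every axis. We assume nothing about the conditioning or separation of the filters, or about the signs of the output weights. We show that the difficulty of the problem is governed by
$$\kappa=\min\{Cq,\ \sqrt{Cm},\ m\}.$$
In input dimension $d$, every such network can be learned to error $\epsilon$ in time $(d/\epsilon)^{O(\kappa)}$, and in polynomial time if $C=O(1)$ and $q=O(\log d)$. Conversely, every statistical query learner that tolerates zero-mean label noise has complexity $2^{\Omega(\kappa/\log\kappa)}$. The exponent is thus determined up to logarithmic factors for every number of filters, filter size and stride, in any fixed number of spatial dimensions. We also show that a general polynomial-time learner would break a standard lattice assumption.

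## 1 Introduction

How hard is it to learn one convolutional layer? A layer used in practice has several filters, and its patches overlap. Existing guarantees give up one of these two features, or assume that the weights are non-degenerate.

Fix the number $D$ of spatial dimensions, for example $D=2$ for images. Cut the input into cells whose side equals the stride, and let $s$ be the number of entries in a cell, counting all channels. The input has $n^D$ cells, so its dimension is $d=n^Ds$. A filter covers $q^D$ cells, so its size is $m=q^Ds$. Other filter sizes are padded with zeros. We call $q$ the *overlap*; patches are disjoint when $q=1$.

For $t\in\{0,\dots,n-q\}^D$, let $t\cdot w\in\mathbb R^d$ be the filter $w$ placed at position $t$. With $\sigma(z)=\max(z,0)$, the network is
$$f(x)=\sum_{c=1}^C\sum_t a_{c,t}\,\sigma(\langle t\cdot w_c,x\rangle),\qquad \|w_c\|=1,\qquad \sum_{c,t}|a_{c,t}|\le1. \tag{1}$$

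**Problem 1.1 (Learning a Convolutional Layer).** *We know the architecture and receive independent examples $(x,y)$ with $x\sim\mathcal N(0,I_d)$, $\mathbb E[y|x]=f(x)$ and $\mathrm{Var}(y|x)\le1$. The goal is to find, with probability at least $2/3$, an efficiently computable $\hat f$ with $\|\hat f-f\|_{L^2}\le\epsilon$.*

The noise may depend on $x$, as in the model of Goel, Klivans and Meka [1]. Polynomially many examples suffice, so the difficulty is computational.

**Question 1 (Complexity).** *How does the cost of Problem 1.1 depend on the number of filters, their size and their overlap?*

For disjoint patches, one filter can be learned efficiently [2], [3], and so can several well-conditioned filters [4]. Overlapping patches were handled in [1] for one filter with average pooling. Du and Goel [5] allowed unknown output weights, for one filter whose stride exceeds half its size, and left the case of multiple filters open. The last two results hold for a broad class of symmetric input distributions.

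One may instead regard (1) as a fully connected network with $r=C(n-q+1)^D$ neurons. Tensor methods then require well-conditioned tensor powers of the weights [6], which shifts of a filter need not have. Without conditioning assumptions, Diakonikolas and Kane [7], improving on [8], obtain time $(dr/\epsilon)^{O(r)}$. This is exponential in the number of patches. Recent polynomial-time algorithms restrict the signs of the output weights [9], [10]. Regression over a net of all filters takes time $(d/\epsilon)^{O(m)}$.

On the negative side, query lower bounds are known for wide fully connected networks [11], [12] and for shift-invariant networks [13]. Lattice-based hardness is known for periodic neurons and for wide networks with biases [14], [15]. These results do not give the joint dependence on $C$, $m$ and $q$.

We answer Question 1 in the statistical query (SQ) model. Up to logarithmic factors, the logarithm of the complexity is as follows.

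| Number of filters | Exponent $\kappa$ |
|---|---|
| $C\le m/q^2$ | $Cq$ |
| $m/q^2\le C\le m$ | $\sqrt{Cm}$ |
| $C\ge m$ | $m$ |

The square root comes from a dichotomy. Consider the matrix formed by all shifts of a filter. If fewer than a $2/k$ fraction of its singular values are significant, the filter is close to one of $(d/\epsilon)^{O(1+m/k)}$ candidates, which can be listed in advance. Otherwise, every frequency is a sum of $k$ significant frequencies, and moments of order $O(k)$ determine the filter stably. Separating $C$ filters multiplies that order by $O(C)$, however close together they are. Balancing $m/k$ against $Ck$ gives $\sqrt{Cm}$.

Our contributions are the following.

◇ We give a learner for all networks (1) that runs in time $(d/\epsilon)^{O(\kappa)}$, and also in time $2^{O(Cq)}(d/\epsilon)^{O(C)}$. For Gaussian inputs this answers the multi-filter question of [5] with no non-degeneracy assumption. For a single patch it matches [7].

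◇ We prove an SQ lower bound of $2^{\Omega(\kappa/\log\kappa)}$ in all three regimes.

◇ We rule out polynomial-time learners of any kind, assuming that continuous learning with errors [16] is hard.

Section 2 sets up the tools, Section 3 states the results and the algorithm, Section 4 contains the proofs, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Summary of Main Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor, the $L^2$ norm of a function of Gaussian variables, or the operator norm of a matrix. Implicit constants depend only on $D$. We assume $d\ge2$ and $\epsilon\le1/2$. Time is counted in arithmetic operations and includes the number of examples.

Let $\hat\sigma_j$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Then $\sum_j\hat\sigma_j^2=1/2$. For even $j\ge2$,
$$\sqrt{j!}\,|\hat\sigma_j|=\frac{(j-3)!!}{\sqrt{2\pi}}\ge\frac13,\qquad \hat\sigma_j^2\ge\frac1{2\pi j^3}. \tag{2}$$
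If $\mathrm{He}_j(x)$ is the Hermite tensor of order $j$, then
$$\mathbb E[y\,\mathrm{He}_j(x)]=\sqrt{j!}\,\hat\sigma_j\,T^{(j)},\qquad T^{(j)}=\sum_{c,t}a_{c,t}(t\cdot w_c)^{\otimes j}. \tag{3}$$
We have $\mathbb E[y^2|x]\le1+\|x\|^2$. By Chebyshev's inequality, $T^{(1)}$ and all $T^{(j)}$ with even $j\le J$ can therefore be estimated to accuracy $\tau$, with probability $0.99$, in time $(dJ)^{O(J)}/\tau^2$.

### 2.2 Convolution Matrix and Convolution Rank

Choose distinct primes $p_1,\dots,p_D$ that are at least $20Dd$ and are $O(d)$. Put
$$G=\mathbb Z_{p_1}\times\dots\times\mathbb Z_{p_D},\qquad N=|G|,\qquad L=Ns=d^{O(1)}.$$
Pad inputs and filters with zeros to vectors in $\mathbb R^{G\times[s]}=\mathbb R^L$. Then $t\cdot w$ is a cyclic shift, and it is defined for every $t\in G$.

The *convolution matrix* of $w$ has the $N$ shifts $t\cdot w$ as its columns. Define the $\mathbb C^s$-valued polynomial
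$$W(\theta)=\sum_{v\in\{0,\dots,q-1\}^D}w_v\exp(2\pi\mathrm i\langle v,\theta\rangle).$$
The singular values of the convolution matrix are $\|W(\theta_j)\|$, where $\theta_j=(j_1/p_1,\dots,j_D/p_D)$ ranges over the $N$ frequencies.

Liu and Zhang [17] call the rank of such a matrix the *convolution rank* and relate it to Fourier sparsity. We use the thresholded version
$$r_\eta(w)=\#\{j:\|W(\theta_j)\|\ge\eta\},\qquad 0<\eta\le1/2,$$
and call the counted frequencies *heavy*.

**Lemma 2.1.** *For every integer $k\ge1$, one can construct in time $(d/\eta)^{O(1+m/k)}$ a list of filters of norm at most one that approximates, within $5\eta$, every unit filter with $r_\eta(w)<2N/k$.*

**Lemma 2.2.** *Every unit filter has $r_\eta(w)\ge N/2$ for $\eta=(4\pi D)^{-Dq}$.*

### 2.3 Words and Rich Vectors

The group of frequencies is cyclic, and we identify it with $\mathbb Z_N$. Let $\hat u$ be the unitary Fourier transform over $G$ of $u\in\mathbb R^L$. Its coordinates are indexed by *letters* $e=(z,i)\in\mathbb Z_N\times[s]$, and the *weight* of $e$ is $\mathrm{wt}(e)=z$. A shift multiplies each $\hat u_e$ by $\omega^{\mathrm{wt}(e)}$ for some $N$th root of unity $\omega$, and each such root comes from exactly one shift.

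For a *word* $X=e_1\cdots e_j$, put
$$\mathrm{wt}(X)=\sum_i\mathrm{wt}(e_i),\qquad u^X=\prod_i\hat u_{e_i}.$$
From now on, $k\le20Dd$ is odd and $K=3k+1$, so $K$ is even. In Fourier coordinates, the tensor $\sum_tb_t(t\cdot u)^{\otimes K}$ has entries
$$\alpha_{\mathrm{wt}(X)}\,u^X, \tag{4}$$
where $\alpha$ is the unnormalized Fourier transform of $b$. Parseval's identity gives $\max_z|\alpha_z|\ge\|b\|_2\ge\|b\|_1/\sqrt N$.

In particular, the shift-invariant tensor
$$\Psi(u)=\frac1N\sum_{t\in G}(t\cdot u)^{\otimes K}$$
has entry $u^X$ at each word of weight zero and vanishes elsewhere.

**Definition 2.1 (Richness).** *A unit vector $u$ is $\beta$-rich if, for every $z\in\mathbb Z_N$, some word $X$ of length $k$ and weight $z$ has $|u^X|\ge\beta$.*

**Lemma 2.3.** *A unit filter with $r_\eta(w)\ge2N/k$ is $(\eta/\sqrt L)^k$-rich.*

Write $\mathcal O(u)=\{\pm t\cdot u:t\in G\}$.

**Lemma 2.4.** *There is a number $\Lambda=(L/\beta)^{O(1)}$ such that the following hold for every $\beta$-rich $u\in\mathbb R^L$.*

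1. *Suppose we are given $z_*\in\mathbb Z_N$ and numbers $A(X)$ with $|A(X)-\alpha u^X|\le|\alpha|\delta$ for all words of length $K$ and weight $z_*$, where $\alpha\ne0$ is unknown. A deterministic procedure, using only these data and $L^{O(K)}$ time, returns a unit vector within $\Lambda\delta$ of $\mathcal O(u)$.*
2. *Every unit vector $u'\in\mathbb R^L$ is within $\Lambda\|\Psi(u)-\Psi(u')\|$ of $\mathcal O(u)$.*

The procedure is frequency marching, as used for bispectrum inversion [18], with words in place of single frequencies. That gaps in the spectrum force higher-order invariants is known in multi-reference alignment [19].

### 2.4 Grouping without Separation

The next lemma is a vector-valued form of the Prony–Padé method. See [20] for a separation-free Prony method for mixtures.

**Lemma 2.5.** *Let $\varphi_1,\dots,\varphi_C\in[1,2]$, let $T_1,\dots,T_C$ be vectors with $\sum_c\|T_c\|\le1$, and let $0<\rho\le1/(10C)$. Suppose that*
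$$M_j=\sum_c\varphi_c^jT_c,\qquad 0\le j<2C,$$
*are known to accuracy $\tau$. In time polynomial in the dimension, $1/\tau$ and $\rho^{-C}$, one can compute a list of at most $9/\rho^2$ vectors with the following property. The set $[C]$ has a partition such that, for each group $\Gamma$, the numbers $\varphi_c$ with $c\in\Gamma$ differ by at most $5C\rho$, and $\sum_{c\in\Gamma}T_c$ is within $(30/\rho)^{2C}\tau$ of a listed vector.*

## 3 Analysis and Algorithms

### 3.1 Main Results

**Theorem 3.1 (Upper Bounds).** *Problem 1.1 can be solved, with a ReLU network of $O(\epsilon^{-2})$ neurons as output, within each of the following time bounds:*

1. *$2^{O(Cq)}(d/\epsilon)^{O(C)}$;*
2. *$(d/\epsilon)^{O(\min\{\sqrt{Cm},\,m\})}$;*
3. *$(d/(\epsilon\eta))^{O(Ck)}$, for given $k$ and $\eta$ such that $r_\eta(w_c)\ge2N/k$ for all $c$.*

The first two bounds are unconditional and together give $(d/\epsilon)^{O(\kappa)}$. By the third, a constant number of filters can be learned in polynomial time at any overlap, provided a constant fraction of each spectrum is at least inverse polynomial.

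An SQ learner submits functions $\psi(x,y)\in[-1,1]$ and receives $\mathbb E\psi$ up to an adversarial error, called the tolerance. Its complexity is the larger of the number of queries and the inverse tolerance.

**Theorem 3.2 (Lower Bound).** *There is an absolute constant $c_0>0$ with the following property. For every architecture with $n\ge2q$ and sufficiently large $\kappa$, every SQ learner for Problem 1.1 with $\epsilon\le\kappa^{-7}$ has complexity at least $2^{c_0\kappa/\log\kappa}$.*

Our learner only estimates expectations of functions whose second moments are bounded by its running time. After truncating these functions, it becomes an SQ learner with polynomial overhead. This gives the following.

**Corollary 3.1.** *Suppose that $n\ge2q$, that $\kappa$ is sufficiently large, that $\epsilon\le\kappa^{-7}$, and that $d/\epsilon\le m^{O(1)}$. Then the SQ complexity of Problem 1.1 lies between $2^{\Omega(\kappa/\log\kappa)}$ and $2^{O(\kappa\log m)}$.*

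For general algorithms we use the *continuous learning with errors* (CLWE) assumption. Let $h$ be a uniformly random unit vector in $\mathbb R^\nu$. The assumption states that, for every constant $c>0$, no polynomial-time algorithm distinguishes with non-negligible advantage between samples
$$u\sim\mathcal N(0,I_\nu),\qquad z=\sqrt\nu\,\langle h,u\rangle+\mathcal N(0,\nu^{-2c})\pmod 1 \tag{5}$$
and samples in which $z$ is uniform and independent of $u$. By [16], the assumption holds unless worst-case lattice problems have polynomial-time quantum algorithms with polynomial approximation factors.

**Theorem 3.3 (General Algorithms).** *Under the CLWE assumption, Problem 1.1 has no algorithm running in time $\mathrm{poly}(d,1/\epsilon)$, even for $D=C=s=1$.*

### 3.2 On the Source of Hardness

Smooth signals have approximately low convolution rank [17]. The hard instances use a strong form of this fact: for a suitable smooth filter, even high tensor powers of the shifts are almost linearly dependent. The filter is a convolution of boxes at all scales, as in the classical construction of Ingham [21].

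**Lemma 3.1.** *For every sufficiently large $Q$, there are $g,a\in\mathbb R^Q$ with $\|g\|_2=\|a\|_1=1$ and an integer $\ell$ with $Q/(200\log_2Q)\le\ell\le Q/\log_2Q$ such that the following hold. Let $g^{(j)}\in\mathbb R^{2Q}$ be $g$ shifted by $j$ positions, for $0\le j<Q$. Then*
$$\Big\|\sum_ja_j\,(g^{(j)})^{\otimes i}\Big\|^2\le2^{1-6\ell}\qquad(0\le i\le\ell), \tag{6}$$
*while the function $F(Z)=\sum_ja_j\sigma(\langle g^{(j)},Z\rangle)$ satisfies $\|F\|\ge Q^{-5}/11$.*

The function $F$ needs $Q$ consecutive shifts. We will interleave the shifts of $C$ filters along a hidden orthonormal frame, which multiplies the effective overlap by $C$.

### 3.3 Learning Algorithm

Given $k$ and $\eta$, put $\beta=(\eta/\sqrt L)^k$, take $\Lambda\ge1$ from Lemma 2.4, and set
$$\zeta=\frac{\epsilon^2}{100C\sqrt N\Lambda},\qquad \rho=\frac{\zeta}{2000\,C^3L^{K/2}K\Lambda},\qquad \tau=\frac\zeta2\Big(\frac\rho{30}\Big)^{2C}. \tag{7}$$

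1. Draw a uniformly random unit tensor $\gamma\in(\mathbb R^L)^{\otimes K}$. Consider the unknown quantities
$$\varphi_c=\frac{3+\langle\gamma,\Psi(w_c)\rangle}2,\qquad T_c=\sum_ta_{c,t}(t\cdot w_c)^{\otimes K}.$$
Using (3), estimate $M_j=\sum_c\varphi_c^jT_c$ to accuracy $\tau$ for all $j<2C$.
2. Apply Lemma 2.5. For every listed tensor and every $z_*\in\mathbb Z_N$, run the procedure of Lemma 2.4 on its Fourier entries and keep the output as a candidate.
3. Unless all filters are known to have $r_\eta\ge2N/k$, add the list of Lemma 2.1 to the candidates. In this case we require $\eta\le\epsilon/50$.
4. Let $\mathcal U$ consist of all shifts of all candidates, an estimate of $T^{(1)}$ in the unit ball with accuracy $\epsilon/10$, and the negatives of these vectors. Fit $\sum_{u\in\mathcal U}b_u\sigma(\langle u,x\rangle)$ to the labels by least squares, subject to $\|b\|_1\le2$.

### 3.4 Discussions

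**On the hypothesis.** The learner is improper. Its output is a small ReLU network, which need not be convolutional with $C$ filters.

**On the noise.** Theorem 3.1 covers noiseless labels as a special case. Theorems 3.2 and 3.3 use bounded, zero-mean noise that depends on $x$. For noiseless labels, the proof of Theorem 3.2 still applies to correlational queries $\mathbb E[y\psi(x)]$, but we do not prove it for all statistical queries.

## 4 Mathematical Proofs

### 4.1 Proof of Lemma 2.1

Put $M=20Dq$. Let $\mathcal J$ be the product over $l$ of the frequency sets $\{\lfloor ip_l/M\rfloor:0\le i<M\}$. It has $M^D$ elements. For any translate $\mathcal J'$ of $\mathcal J$, every $\theta$ is within $1/M$ in each coordinate of some $\theta_j$ with $j\in\mathcal J'$.

Bernstein's inequality bounds each partial derivative of $W$ by $2\pi q\sup\|W\|$. Since $2\pi qD/M<1/2$, every filter satisfies
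$$\|w\|\le\sup_\theta\|W(\theta)\|\le2\max_{j\in\mathcal J'}\|W(\theta_j)\|. \tag{8}$$

Suppose $r_\eta(w)<2N/k$. By averaging, some translate contains fewer than $2M^D/k$ heavy frequencies. Record this translate, its heavy frequencies, and the values of $W$ there to accuracy $\eta$. Record the value zero at its other frequencies.

A record involves $O(sM^D/k)=O(m/k)$ real numbers, each of size at most $\sqrt m$. Hence there are $(d/\eta)^{O(1+m/k)}$ records. By (8), two filters that agree with the same record to accuracy $\eta$ are within $4\eta$ of each other. For each record, finding such a filter in the unit ball is a convex feasibility problem. Solving these problems approximately gives the list. ∎

### 4.2 Proof of Lemma 2.2

We use a discrete Remez inequality. Put $\delta=1/(2D)$. Let $E$ contain at least $\delta p$ of the $p$th roots of unity, where $p\ge2q/\delta$.

Choose $z_1,\dots,z_q\in E$ in cyclic order so that consecutive points are at least $\lfloor\delta p/q\rfloor\ge\delta p/(2q)$ steps apart. Comparing chords with arcs gives
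$$|z_i-z_j|\ge\frac\delta\pi\,|\omega^i-\omega^j|,\qquad\omega=\exp(2\pi\mathrm i/q).$$
Therefore $\prod_{j\ne i}|z_i-z_j|\ge q(\delta/\pi)^{q-1}$. Lagrange interpolation now shows that every polynomial $P$ of degree less than $q$ satisfies
$$\max_{|z|=1}|P(z)|\le(2\pi/\delta)^{q}\max_E|P|.$$
Consequently, $|P|\ge(\delta/2\pi)^q\max_{|z|=1}|P|$ on at least a $1-\delta$ fraction of the $p$th roots of unity.

By Parseval's identity, there are a point $\theta^*$ and a unit vector $v\in\mathbb C^s$ with $|\langle v,W(\theta^*)\rangle|\ge1$. Replace the coordinates of $\theta^*$ by grid values one at a time, applying the preceding bound at each step. At least a $(1-\delta)^D\ge1/2$ fraction of all frequencies then have $\|W\|\ge(\delta/2\pi)^{Dq}$. ∎

### 4.3 Proof of Lemma 2.3

Let $H$ be the set of heavy frequencies, $kH$ its $k$-fold sumset, and $S$ the stabilizer of $kH$. Kneser's theorem [22] states that
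$$|kH|\ge k|H|-(k-1)|S|.$$
If $kH\ne\mathbb Z_N$, then $S$ is a proper subgroup, so $|S|\le N/\min_lp_l\le N/k$. This gives $|kH|>N$, which is impossible.

Thus every $z$ is a sum of $k$ heavy frequencies. Each heavy frequency has a letter with $|\hat w_e|\ge\eta/\sqrt{Ns}$, and these letters form the required word. ∎

### 4.4 Proof of Lemma 2.4

*Part 1.* We may assume $\delta\le(\beta/L)^{c}$ for a large constant $c$, since otherwise any unit vector meets the claim. If a step below is undefined, the procedure returns a fixed unit vector.

For each $z$, consider the words of length $K$ and weight $z_*$ whose first $k$ letters have weight $z$. Choose one that maximizes $|A(X)|$. Let $I_z$ be its first $k$ letters, and put $b_z=u^{I_z}$.

One competitor consists of three words from Definition 2.1, of weights $z$, $0$ and $z_*-z-\mathrm{wt}(e)$, followed by a letter $e$ with $|\hat u_e|\ge\beta$. Its value has modulus at least $\beta^4$. Every letter has value at most one in modulus, so
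$$|b_z|\ge\beta^4-2\delta\ge\beta_1:=\beta^4/2.$$
The first letter $e_0$ of $I_0$ also has $|\hat u_{e_0}|\ge\beta_1$.

Put $\delta_1=\delta/\beta_1^4$ and $\lambda=b_1/b_0$. With $z'=z_*-\mathrm{wt}(e_0)-z-1$, compute
$$R_z=\frac{A(I_{z+1}I_0I_{z'}e_0)}{A(I_zI_1I_{z'}e_0)}=\frac{b_{z+1}}{\lambda b_z}\,(1+O(\delta_1)).$$
The product over $z\in\mathbb Z_N$ telescopes to $\lambda^{-N}(1+O(N\delta_1))$. Choose any $\tilde\lambda$ with $\tilde\lambda^N\prod_zR_z=1$. Then $\tilde\lambda=\lambda\omega(1+O(\delta_1))$ for some $N$th root of unity $\omega$. For $0\le z<N$, compute
$$\tilde b_z=\prod_{i<z}(\tilde\lambda R_i)=\frac{b_z}{b_0}\,\omega^z\,(1+O(N\delta_1)).$$

Finally, for each letter $e$, take $z=z_*-\mathrm{wt}(e)$ and compute
$$\frac{A(I_zI_0I_0e)}{\tilde b_z}=\alpha b_0^3\omega^{-z_*}\Big(\omega^{\mathrm{wt}(e)}\hat u_e+O(N\delta_1)\Big).$$
The inverse Fourier transform of this vector is a nonzero complex multiple of $t\cdot u+v$, for some $t\in G$ and some $v$ with $\|v\|=O(N\sqrt L\,\delta_1)$. Return the longer of its real and imaginary parts, normalized. Since $u$ is real, the output is within $O(\|v\|)$ of $\pm t\cdot u$.

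*Part 2.* Put $\delta=\|\Psi(u)-\Psi(u')\|$. The claim is trivial if $\delta>\beta_1$. Otherwise, the competitor words above, with $z_*=0$, show that $u'$ is $\beta_1$-rich.

Run the procedure on $A(X)=u^X$ with $z_*=0$. These data are exact for $u$, so the output lies in $\mathcal O(u)$. They have error at most $\delta$ for $u'$, so the same output is within $(L/\beta_1)^{O(1)}\delta$ of $\mathcal O(u')$. Shifts are isometries, so enlarging $\Lambda$ finishes the proof. ∎

### 4.5 Proof of Lemma 2.5

For a polynomial $P$, let $\|P\|_1$ be the $\ell_1$ norm of its coefficients, and put $\mathcal L(P)=\sum_cP(\varphi_c)T_c$. When $\deg P<2C$, the given moments provide a linear estimate $\tilde{\mathcal L}(P)$ with error at most $\tau\|P\|_1$.

Find a real monic polynomial $P$ of degree $C$ such that
$$\|P\|_1\le3^C,\qquad\|\tilde{\mathcal L}(x^jP)\|\le3^C\tau\quad(0\le j<C).$$
This convex problem is feasible, because $P_*(x)=\prod_c(x-\varphi_c)$ solves it. Any solution satisfies $\|\mathcal L(x^jP)\|\le2\cdot3^C\tau$ for $j<C$.

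Write $P^z(x)=(P(z)-P(x))/(z-x)$, and define $P_*^z$ in the same way. For $|z|\le3$, both have degree less than $C$ and coefficient norm at most $9^C$. At every $x=\varphi_c$,
$$\frac1{z-x}=\frac{P^z(x)}{P(z)}+\frac{P(x)P_*^z(x)}{P(z)P_*(z)}.$$
If $|z|\le3$ and $z$ is at distance at least $\rho$ from all roots of $PP_*$, it follows that
$$\Big\|\sum_c\frac{T_c}{z-\varphi_c}-\frac{\tilde{\mathcal L}(P^z)}{P(z)}\Big\|\le\frac{9^C\tau}{\rho^C}+\frac{2\cdot27^C\tau}{\rho^{2C}}\le\frac{3\cdot27^C\tau}{\rho^{2C}}. \tag{9}$$

For each radius $r\in\rho\mathbb Z\cap(0,3]$ at distance at least $\rho$ from the moduli of all roots of $P$, compute
$$V(r)=\frac1{2\pi\mathrm i}\oint_{|z|=r}\frac{\tilde{\mathcal L}(P^z)}{P(z)}\,dz.$$
List all differences $V(r')-V(r)$.

Call such a radius *good* if it is also at distance at least $\rho$ from every $\varphi_c$. At most $4C$ grid radii fail to be good. Hence there are good radii below $1$ and above $2$, and consecutive good radii differ by at most $5C\rho$. They partition the $\varphi_c$ into groups.

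By (9) and the residue theorem, the difference of $V$ at two consecutive good radii is within $18\cdot27^C\tau\rho^{-2C}$ of the sum over the enclosed group. The stated bound leaves room for solving the convex problem and evaluating the integrals numerically. ∎

### 4.6 Proof of Theorem 3.1

If $C>m$, run only Steps 3 and 4, with $k=1$ and $\eta=\epsilon/50$. The list then approximates every filter, the time is $(d/\epsilon)^{O(m)}$, and all three bounds hold. So assume $C\le m$.

**Running time.** Let $\bar\gamma$ be the average of $\gamma$ over simultaneous shifts of its $K$ modes. Then $\|\bar\gamma\|\le1$, and
$$\langle\gamma,\Psi(w_c)\rangle=\langle\bar\gamma,(t\cdot w_c)^{\otimes K}\rangle\quad\text{for every }t.$$
Expanding $\varphi_c^j$ expresses $M_j$ as a combination of the contractions of $T^{((i+1)K)}$ with $\bar\gamma^{\otimes i}$, for $i\le j$. The coefficients are nonnegative and sum to $2^j$. Step 1 therefore needs even moments of order at most $2CK$, to accuracy $4^{-C}\tau$.

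By (7), each of $\Lambda$, $1/\zeta$ and $1/\rho$ is $(d/(\epsilon\eta))^{O(k)}$. So Steps 1 and 2 take time $(d/(\epsilon\eta))^{O(Ck)}$.

**The groups.** For a fixed tensor $v\ne0$, the probability that $|\langle\gamma,v\rangle|\le\delta\|v\|L^{-K/2}$ is at most $\delta$. Hence, with probability $0.99$, all pairs of filters satisfy
$$\|\Psi(w_c)-\Psi(w_{c'})\|\le200C^2L^{K/2}|\varphi_c-\varphi_{c'}|. \tag{10}$$
Assume this, and take the partition of Lemma 2.5. Write
$$f(x)=\tfrac12\langle T^{(1)},x\rangle+\tfrac12\sum_\Gamma\sum_{c\in\Gamma}\sum_ta_{c,t}\,|\langle t\cdot w_c,x\rangle|.$$
Moving a vector $u$ by $\delta$ changes $|\langle u,x\rangle|$ by at most $\delta$ in $L^2$. There are two kinds of group.

Suppose first that every filter of $\Gamma$ has $r_\eta<2N/k$. Step 3 approximates each of them within $\epsilon/10$, and we replace them by these approximations.

Otherwise, $\Gamma$ contains a filter $w$ that is $\beta$-rich, by Lemma 2.3. By (7), (10) and part 2 of Lemma 2.4, every filter of $\Gamma$ is within
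$$\Lambda\cdot200C^2L^{K/2}\cdot5C\rho=\frac{\zeta}{2K}$$
of $\mathcal O(w)$. Move each filter to a nearest point of $\mathcal O(w)$. The contribution of $\Gamma$ becomes $\frac12\sum_{t\in G}b_t|\langle t\cdot w,x\rangle|$, where $\|b\|_1\le\sum_{c\in\Gamma}\sum_t|a_{c,t}|$. Since $K$ is even,
$$\Big\|\sum_{c\in\Gamma}T_c-\sum_tb_t(t\cdot w)^{\otimes K}\Big\|\le\frac\zeta2.$$
So some listed tensor is within $\zeta$ of $\sum_tb_t(t\cdot w)^{\otimes K}$.

If $\|b\|_1\le\epsilon/(10C)$, discard the group. If not, (4) gives a weight $z_*$ with $|\alpha_{z_*}|\ge\epsilon/(10C\sqrt N)$. Step 2 then produces a candidate within $\Lambda\zeta/|\alpha_{z_*}|\le\epsilon/10$ of $\mathcal O(w)$. Replace $w$ by the matching signed shift of this candidate.

There are five sources of error: estimating $T^{(1)}$, replacing low-rank filters, merging, discarding, and replacing rich filters. Each contributes at most $\epsilon/20$ in total. Using $z=\sigma(z)-\sigma(-z)$ and $|z|=\sigma(z)+\sigma(-z)$, we obtain a feasible point of Step 4 within $\epsilon/4$ of $f$.

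**Regression.** The population loss equals $\|\hat f-f\|^2$ plus a constant. Its quadratic coefficients are explicit Gaussian integrals. Estimate all $\mathbb E[y\sigma(\langle u,x\rangle)]$ to accuracy $\epsilon^2/100$. This takes time polynomial in $|\mathcal U|$, $d$ and $1/\epsilon$, and changes the objective by at most $\epsilon^2/25$.

The Frank–Wolfe method [23] comes within $\epsilon^2/4$ of the optimum in $O(\epsilon^{-2})$ steps and adds one neuron per step. Its output satisfies
$$\|\hat f-f\|^2\le\epsilon^2/16+2\epsilon^2/25+\epsilon^2/4<\epsilon^2.$$

**Parameters.** Omitting Step 3 gives bound 3. By Lemma 2.2, its hypothesis always holds with $k=5$ and $\eta=(4\pi D)^{-Dq}$, which gives bound 1. For bound 2, take $\eta=\epsilon/50$ and let $k$ be the least odd integer that is at least $\sqrt{m/C}$. Then $Ck+m/k=O(\sqrt{Cm})$. ∎

### 4.7 Proof of Lemma 3.1

Let $B=2^J$ satisfy $Q/(2\log_2Q)<B\le Q/\log_2Q$, and put $\ell=\lfloor B/96\rfloor$. Let $a$ be the coefficient sequence of $((1-z)/2)^B$.

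Let $g^\circ$ be the convolution, over $j=1,\dots,J$, of $B/2^j$ copies of the uniform distribution on $\{0,\dots,2^j-1\}$. Its length is at most $JB\le Q$, and its variance is at most $B^2/6$. By Chebyshev's inequality, at most $2B$ points carry $5/6$ of its mass. Hence $\|g^\circ\|^2\ge1/(3B)$. Put $g=g^\circ/\|g^\circ\|$.

Let $|\theta|\le1/2$. If $2^{-j}\le|\theta|<2^{1-j}$ with $j\le J$, each box of length $2^j$ has Fourier transform at most $1/2$ in modulus. Thus $|\hat g^\circ(\theta)|^2\le2^{-B|\theta|}$ for $|\theta|\ge1/B$. It follows that the probability density $|\hat g|^2$ on $[-1/2,1/2]$ is everywhere at most $6B\,2^{-B|\theta|}$.

Let $\theta_1,\theta_2,\dots$ be independent with this density. Then $\mathbb E\,2^{B|\theta_1|/2}\le24/\ln2<2^6$. For $i\le\ell$, Markov's inequality gives
$$\Pr\big[|\theta_1|+\dots+|\theta_i|\ge1/4\big]\le2^{6i-B/8}\le2^{-6\ell}.$$
Since $\langle g^{(j)},g^{(j')}\rangle=\mathbb E\exp(2\pi\mathrm i(j-j')\theta_1)$, the left side of (6) equals
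$$\mathbb E\,\big|\sin\pi(\theta_1+\dots+\theta_i)\big|^{2B}\le2^{-B}+2^{-6\ell}.$$
This proves (6).

To bound $\|F\|$, let $U$ be a nonzero shift on $\ell_2(\mathbb Z)$, multiplied by either sign. The vectors $g$ and $U^Qg$ have disjoint supports, so $\sqrt2\le Q\|g-Ug\|$. Therefore $|\langle g^{(j)},g^{(j')}\rangle|\le1-Q^{-2}$ for $j\ne j'$.

For $i=2Q^3$, the Gram matrix of the tensors $(g^{(j)})^{\otimes i}$ has off-diagonal row sums at most $Q\exp(-2Q)\le1/2$. By (2) and $\|a\|_2^2\ge1/Q$,
$$\|F\|^2\ge\tfrac12\hat\sigma_i^2\|a\|_2^2\ge\frac1{32\pi Q^{10}}.\qquad∎$$

### 4.8 Proof of Theorem 3.2

**Embedding.** Keep only the cells whose last $D-1$ indices are below $q$. They form slabs of $m/q$ entries along the first axis. Join $b=\lceil\kappa q/m\rceil\le q$ consecutive slabs into a block, and call the blocks $x_0,x_1,\dots$.

Each block has $S=bm/q\ge\kappa$ entries. A filter covers $q'=\lfloor q/b\rfloor$ whole blocks, and
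$$Cq'\ge\tfrac14\min\{Cq,\ Cm/\kappa\}\ge\kappa/4.$$
Put $C'=\min\{C,\lfloor S/300\rfloor\}$ and $Q=\lfloor\kappa/1000\rfloor$. For large $\kappa$ we have $2Q\le q'C'$. Take $g$, $a$, $\ell$ and $F$ from Lemma 3.1.

Let $H\in\mathbb R^{S\times C'}$ have orthonormal columns. Let $Z_H$ consist of the first $2Q$ entries of $(H^Tx_0,H^Tx_1,\dots)$, and define
$$f_H(x)=F(Z_H)/Q.$$
The vector $Z_H$ is standard Gaussian. For $0\le c<\min\{C',Q\}$, the linear form $\langle g^{(c)},Z_H\rangle$ is a unit filter supported on the first $q'$ blocks. If $j=tC'+c$, the form $\langle g^{(j)},Z_H\rangle$ is this filter shifted by $t$ blocks. The shift is allowed, because $tb\le q\le n-q$. Hence $f_H$ has the form (1).

**Correlations.** Draw $H$ and $H'$ independently and uniformly. For fixed unit vectors $v,v'$,
$$\Pr\big[|\langle Hv,H'v'\rangle|>1/4\big]\le2\exp(-S/32).$$
A union bound over two $1/4$-nets of size $9^{C'}$ shows that $\|H^TH'\|\le1/2$, except with probability $2\exp(-S/64)$.

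The cross-covariance of $Z_H$ and $Z_{H'}$ has norm at most $\|H^TH'\|$. If $F_i$ is the Hermite component of $F$ of degree $i$, then
$$|\mathbb E F(Z_H)F(Z_{H'})|\le\sum_i\|F_i\|^2\|H^TH'\|^i.$$
By Lemma 3.1, $\sum_{i\le\ell}\|F_i\|^2\le2^{-6\ell}\le2^{-\ell}\|F\|^2$ for large $Q$. Writing $\bar f_H=f_H/\|f_H\|$, we obtain
$$\big(\mathbb E\langle\bar f_H,\bar f_{H'}\rangle^2\big)^{1/2}\le3\cdot2^{-\ell}.$$
The left side is the Hilbert–Schmidt norm of the operator $\mathbb E[\bar f_H\otimes\bar f_H]$, which bounds its operator norm. Therefore
$$\mathbb E_H\langle\psi,\bar f_H\rangle^2\le3\cdot2^{-\ell}\quad\text{whenever }\|\psi\|\le1. \tag{11}$$

**Queries.** As in [12], we use binary labels to reduce general queries to correlations. If $|f_H(x)|\le1$, let $y\in\{\pm1\}$ have mean $f_H(x)$. Otherwise let $y=f_H(x)$; this happens with probability at most $Q\exp(-Q^2/2)$. These labels satisfy the conditions of Problem 1.1.

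Let $\mathbb E_0$ refer to a uniform sign $y$ independent of $x$. For a query $\psi$, put $\psi_1(x)=(\psi(x,1)-\psi(x,-1))/2$. Since $\|f_H\|\le1$,
$$|\mathbb E\psi-\mathbb E_0\psi|\le|\langle\psi_1,\bar f_H\rangle|+3\sqrt Q\exp(-Q^2/4).$$

Consider a learner of complexity at most $2^{\ell/4}$. Fix its random bits and answer each query by $\mathbb E_0\psi$. By (11) and Markov's inequality, any given answer is invalid for at most a $12\cdot2^{-\ell/2}$ fraction of the frames $H$. So all answers are valid for all but an $o(1)$ fraction.

The resulting hypothesis does not depend on $H$. Since $\epsilon\le\|f_H\|/2$, success requires a squared normalized correlation of at least $3/4$ with $f_H$. By (11), this has probability at most $4\cdot2^{-\ell}$. The learner therefore succeeds with probability $o(1)$. Finally, $\ell=\Omega(\kappa/\log\kappa)$. ∎

### 4.9 Proof of Theorem 3.3

Use the network and labels of Section 4.8 with $C'=1$, $S=\nu$, $H=h$ and $Q=\nu^3$. This is a single filter of size $\nu^4$ on $d=2\nu^4$ inputs, and it can be realized with stride one. Write
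$$f(x)=\frac1Q\sum_ja_j\sigma(\langle h,X_j\rangle),\qquad X_j=\sum_ig_ix_{j+i}\sim\mathcal N(0,I_\nu).$$
Suppose a polynomial-time learner exists, and set $\epsilon=Q^{-6}/22\le\|f\|/2$. Let $T$ be its time bound plus $Q^{25}$. Put $\Xi=\nu^2T$, and choose $c$ in (5) so that $\nu^{-c}\le1/(\nu T\Xi)$.

**Removing low frequencies.** Start from the identity
$$\sigma(z)=\frac z2+\frac1{2\pi^2}\int_0^\infty\frac{1-\cos2\pi\xi z}{\xi^2}\,d\xi.$$
Put $\sigma_{\rm hi}(z)=-\frac1{2\pi^2}\int_\nu^\infty\xi^{-2}\cos(2\pi\xi z)\,d\xi$ and $\sigma_{\rm lo}=\sigma-\sigma_{\rm hi}$. Then $\|\sigma_{\rm lo}\|\le1$.

The Hermite coefficients of $\cos(bz)$ have modulus at most $\exp(-b^2/2)\,b^i/\sqrt{i!}$. So its part of degree above $\ell$ has norm at most $b^\ell/\sqrt{\ell!}$. Integrating over $\xi\le\nu$, the corresponding part of $\sigma_{\rm lo}$ has norm at most $(2\pi\nu)^\ell/\sqrt{\ell!}$. This is at most $2^{-\ell}$, since $\ell\ge500\nu^2$ for large $\nu$. The lower degrees are controlled by (6). Hence
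$$\Big\|f-\frac1Q\sum_ja_j\sigma_{\rm hi}(\langle h,X_j\rangle)\Big\|\le3\cdot2^{-\ell}. \tag{12}$$

**Changing the frequency.** Given $\xi\in[\nu,\Xi]$, put $M_0=\xi^2/\nu$ and $M=\lceil M_0\rceil$. Add $M$ samples (5) to obtain $(U,z)$. Accept the sum with probability $\exp(-\|U\|^2(1/M_0-1/M)/2)$, and repeat if it is rejected.

The acceptance probability is $(M_0/M)^{\nu/2}>1/2$. After acceptance, $u=U/\sqrt{M_0}$ is standard Gaussian, and $z$ equals $\xi\langle h,u\rangle$ modulo one, plus independent noise of standard deviation $O(\Xi\nu^{-c})$. In the null case, $z$ remains uniform and independent of $u$.

**Simulating examples.** Draw $j$ with probability $|a_j|$, and draw $\xi$ with density $\nu/\xi^2$ on $[\nu,\infty)$. If $\xi>\Xi$, output a Gaussian $x$ and a uniform sign $y$. Otherwise generate $(u,z)$ as above, and draw a Gaussian $x$ conditioned on $X_j=u$. Then draw $y\in\{\pm1\}$ with mean
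$$-\frac{\mathrm{sign}(a_j)\cos(2\pi z)}{2\pi^2\nu Q}.$$
The vector $x$ is standard Gaussian and independent of $(j,\xi)$.

In the CLWE case, (12) shows that $\mathbb E[y|x]$ is within $O(2^{-\ell}+\nu/\Xi+\Xi\nu^{-c})$ of $f$ in $L^1$. The labels are binary outside an exponentially rare event. So $T$ simulated examples are within total variation distance $o(1)$ of $T$ valid examples. In the null case, $y$ is a uniform sign independent of $x$.

**The test.** Run the learner within its time bound, and clip its output to $[-1,1]$. Estimate $\mathbb E[y\hat f(x)]$ on $Q^{25}$ fresh examples. In the null case this mean is zero. For valid examples it is at least $\|f\|^2/3\ge Q^{-12}/363$ whenever the learner succeeds. Thresholding the estimate distinguishes the two cases with advantage $2/3-o(1)$. ∎

## 5 Conclusion and Future Work

For one-hidden-layer convolutional ReLU networks with Gaussian inputs, the logarithm of the SQ complexity is $\min\{Cq,\sqrt{Cm},m\}$ up to logarithmic factors. An algorithm attains this bound in running time, with no non-degeneracy assumption.

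Several questions remain open. The logarithmic gap in the exponent has not been closed, and we do not know a proper learner with the same running time. We also do not know whether noiseless labels allow faster, non-correlational algorithms.

## References

[1] S. Goel, A. Klivans and R. Meka, "Learning one convolutional layer with overlapping patches," ICML, 2018.

[2] A. Brutzkus and A. Globerson, "Globally optimal gradient descent for a ConvNet with Gaussian inputs," ICML, 2017.

[3] Y. Cao and Q. Gu, "Tight sample complexity of learning one-hidden-layer convolutional neural networks," NeurIPS, 2019.

[4] K. Zhong, Z. Song and I. S. Dhillon, "Learning non-overlapping convolutional neural networks with multiple kernels," arXiv:1711.03440.

[5] S. S. Du and S. Goel, "Improved learning of one-hidden-layer convolutional neural networks with overlaps," arXiv:1805.07798.

[6] P. Awasthi, A. Tang and A. Vijayaraghavan, "Efficient algorithms for learning depth-2 neural networks with general ReLU activations," NeurIPS, 2021.

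[7] I. Diakonikolas and D. M. Kane, "Efficiently learning one-hidden-layer ReLU networks via Schur polynomials," COLT, 2024.

[8] S. Chen and S. Narayanan, "A faster and simpler algorithm for learning shallow networks," COLT, 2024.

[9] I. Diakonikolas, J. Diakonikolas, P. Wang and N. Zarifis, "Learning positive linear combinations of ReLUs in fully polynomial time," arXiv:2610.32940.

[10] "Learning ReLU networks with few negative output weights in polynomial time," arXiv:2612.46329.

[11] I. Diakonikolas, D. M. Kane, V. Kontonis and N. Zarifis, "Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks," COLT, 2020.

[12] S. Goel, A. Gollakota, Z. Jin, S. Karmalkar and A. Klivans, "Superpolynomial lower bounds for learning one-layer neural networks using gradient descent," ICML, 2020.

[13] B. T. Kiani, T. Le, H. Lawrence, S. Jegelka and M. Weber, "On the hardness of learning under symmetries," arXiv:2401.01869.

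[14] M. J. Song, I. Zadik and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," NeurIPS, 2021.

[15] S. Li, I. Zadik and M. Zampetakis, "On the hardness of learning one hidden layer neural networks," arXiv:2410.03477.

[16] J. Bruna, O. Regev, M. J. Song and Y. Tang, "Continuous LWE," STOC, 2021.

[17] G. Liu and W. Zhang, "Recovery of future data via convolution nuclear norm minimization," arXiv:1909.03889.

[18] T. Bendory, N. Boumal, C. Ma, Z. Zhao and A. Singer, "Bispectrum inversion with application to multireference alignment," IEEE Transactions on Signal Processing, 2018.

[19] A. S. Bandeira, J. Niles-Weed and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," arXiv:1702.08546.

[20] Z. Fan and J. Li, "Efficient algorithms for sparse moment problems without separation," COLT, 2023.

[21] A. E. Ingham, "A note on Fourier transforms," Journal of the London Mathematical Society, 1934.

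[22] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.

[23] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," ICML, 2013.
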